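\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\arctanh}{\operatorname{arctanh}}

\title{A short proof of two stability theorems for\\
event-triggered singularly perturbed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event-triggering rules for plants with two time scales are easier to design when the fast
dynamics can be ignored. Abdelrahim, Postoyan and Daafouz justified this for two rules,
assuming an input-to-state stable slow model, a stable fast model, growth bounds on their
coupling and on the jumps, and a sufficiently small singular perturbation parameter. A rule
with a dead-zone gives semiglobal practical stability and a positive time between consecutive
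transmissions. A rule with a waiting time below an explicit bound gives global asymptotic
stability, provided that the gains are quadratic and the sampling error obeys a further growth
bound. We derive both theorems, under the original assumptions and for the original range of
waiting times, from one elementary lemma. Its Lyapunov function does not increase at
transmissions and does not depend on the singular perturbation parameter. The argument uses
scalar inequalities only and invokes no stability theorem for hybrid systems.
\end{abstract}

\textit{Key words:} Event-triggered control, singular perturbations, hybrid Lyapunov functions.

\section{Introduction}

An event-triggered controller saves communication by refreshing its data only when the
sampling error has become significant \cite{Tabuada}. If the plant has fast stable modes, one
would like to design the trigger on the slow model alone. Abdelrahim, Postoyan and Daafouz
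\cite{APD} showed that this is possible once the usual relative threshold is supplemented by a
dead-zone (their Theorem~1) or by a waiting time (their Theorem~2). The difficulty is that each
update of the input moves the quasi-steady state, so that the Lyapunov function $V_y$ of the
fast model may jump upwards.

The proofs in \cite{APD} use weighted sums of the slow and fast Lyapunov functions, in the
tradition of \cite{SK,ST}. These sums may grow at transmissions, and the growth has to be
balanced against the decay in between. For the dead-zone rule, this involves the function
$V_x+\sqrt{\epsilon}\,V_y$, where $\epsilon$ is the singular perturbation parameter, a matrix
inequality, an induction over the jumps, and a second stability analysis for the fast state.
For the waiting-time rule, the analysis starts again with another function, a two-parameter
Riccati equation, matrix inequalities of orders three and two, and two cases at jumps. We know
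of no other proof of these theorems. Related later work concerns time-triggered networks
\cite{Heijmans,Wang} and linear hybrid systems with a given dwell time \cite{Rejeb}.

We prove both theorems with one construction. We add to $V_y$ a term that vanishes after a
transmission and covers the whole of the next jump by the time that jump is allowed. Building
up this term costs an amount that does not depend on $\epsilon$, while the fast dynamics
dissipate at a rate of order $1/\epsilon$. The outcome is a Lyapunov function that does not
increase at jumps and that bounds the slow and the fast states uniformly in $\epsilon$. The
balance between jumps and flows, the induction, the matrix inequalities and the second
analysis of the fast state are then unnecessary.

The ingredients have well-known sources. Clocks are used to remove the growth of Lyapunov
functions at jumps in \cite{LNT,MYL}; see also \cite{Briat}. Maxima of Lyapunov functions are
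standard in small-gain theory \cite{JMW}. For the waiting-time rule we keep the Riccati weight
of \cite{NTC}, cut off at zero as in \cite{APD}. Our contribution is their combination in
Lemma~\ref{lem} and the reduction of both theorems to it. No result of these papers is used
without proof.

Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:prob} and~\ref{sec:ass} recall the
model and the hypotheses of \cite{APD}. Section~\ref{sec:main} states the lemma and the two
theorems, and the Appendix contains their proofs.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and use the usual comparison classes
$\mathcal K_\infty$ and $\mathcal{KL}$. Solutions $\phi$ of a hybrid system with flow set $C$
and jump set $D$ are understood as in \cite{GST}. They are indexed by the time $t$ and the
number of jumps $j$. They satisfy the flow equation and lie in $C$ almost everywhere on each
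interval $I^j:=\{t:(t,j)\in\dom\phi\}$, they start in $C\cup D$, and they jump only from $D$. A
solution is maximal if it has no proper extension, and complete if its domain is unbounded.

For a function of the state, a dot denotes the time derivative along a solution and a
superscript $+$ denotes the value after a jump. Inequalities on derivatives are meant for
almost all $t$. If $u=\max\{u_1,u_2\}$ with $u_1,u_2$ locally Lipschitz in $t$, then
$\dot u=\dot u_i$ almost everywhere on $\{u=u_i\}$, because $u-u_i$ is minimal there. The same
holds for a minimum.

If consecutive jumps of a solution are at least $1/K$ apart, then $j\le1+Kt$ on its domain.
Hence, for $a\in(0,1]$,
\begin{equation}\label{eq:time}
\exp(-at/4)\le 2\exp(-\mu(t+j)),\qquad \mu:=\frac{a}{4(1+K)}.
\end{equation}

\section{Problem statement}\label{sec:prob}

The plant is
\[
\dot x=f(x,z,u),\qquad \epsilon\dot z=g(x,z,u),
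\]
with slow state $x\in\R^{n_x}$, fast state $z\in\R^{n_z}$, input $u\in\R^{n_u}$ and
$\epsilon>0$.

\begin{ass}\label{a1}
The real roots $z$ of $g(x,z,u)=0$ are isolated and are given by continuously differentiable
functions of $(x,u)$. There is at least one, and we fix one of them, $z=h(x,u)$.
\end{ass}

A feedback $k$ acts on the last transmitted value of $x$, which we write as $x+e$. Thus
$u=k(x+e)$ is constant between transmissions. With this $u$, let $y:=z-h(x,u)$ and
\begin{align*}
f_x(x,y,e)&:=f(x,y+h(x,u),u), & f_s(x,e)&:=f_x(x,0,e),\\
g_f(x,y,e)&:=g(x,y+h(x,u),u), & h_y(x,y,e)&:=y+h(x,u)-h(x,k(x)).
\end{align*}
The closed loop is the hybrid system
\begin{equation}\label{eq:sys}
\begin{array}{lllll}
\dot x=f_x, & \dot y=\frac1\epsilon g_f-\frac{\partial h}{\partial x}f_x,
 & \dot e=-f_x, & \dot\tau=1 & \quad\text{for } q\in C,\\[3pt]
x^+=x, & y^+=h_y, & e^+=0, & \tau^+=0 & \quad\text{for } q\in D.
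\end{array}
\end{equation}
The timer $\tau\ge0$ is present only for the waiting-time rule, where $q=(x,y,e,\tau)$.
Otherwise $q=(x,y,e)$. As in \cite{APD}, the right-hand sides of \eqref{eq:sys} are assumed to
be continuous. The task is to prove stability, for small $\epsilon$, for two choices of $C$ and
$D$ that do not involve $y$.

\section{Assumptions}\label{sec:ass}

The following are Assumptions 2--5 of \cite{APD}. Each inequality is required for all
$(x,y,e)$. The first two assumptions concern the slow and the fast model separately.

\begin{ass}\label{a2}
There are a $C^1$ function $V_x$, a constant $\alpha_1>0$ and
$\underline\alpha_x,\overline\alpha_x,\gamma_1\in\mathcal K_\infty$, with $\gamma_1$ of class
$C^1$, such that
\[
\underline\alpha_x(|x|)\le V_x(x)\le\overline\alpha_x(|x|),\qquad
\tfrac{\partial V_x}{\partial x}f_s\le-\alpha_1V_x+\gamma_1(|e|).
\]
\end{ass}

\begin{ass}\label{a3}
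There are a $C^1$ function $V_y$, a constant $\alpha_2>0$ and
$\underline\alpha_y,\overline\alpha_y\in\mathcal K_\infty$ such that
\[
\underline\alpha_y(|y|)\le V_y(x,y)\le\overline\alpha_y(|y|),\qquad
\tfrac{\partial V_y}{\partial y}g_f\le-\alpha_2V_y.
\]
\end{ass}

The other two limit the coupling on flows and at jumps.

\begin{ass}\label{a4}
There are $\beta_1,\beta_2,\beta_3,L>0$ and $\gamma_2\in\mathcal K_\infty$, with
$\gamma_2\circ\gamma_1^{-1}(s)\le Ls$ for $s\ge0$, such that
\[
\tfrac{\partial V_x}{\partial x}(f_x-f_s)\le\beta_1\sqrt{V_xV_y},\qquad
\Big(\tfrac{\partial V_y}{\partial x}
-\tfrac{\partial V_y}{\partial y}\tfrac{\partial h}{\partial x}\Big)f_x
\le\beta_2\sqrt{V_xV_y}+\beta_3V_y+\gamma_2(|e|).
\]
\end{ass}

\begin{ass}\label{a5}
There are $\lambda_1,\lambda_2>0$ such that
\[
V_y(x,h_y)\le V_y(x,y)+\lambda_1\gamma_1(|e|)+\lambda_2\sqrt{\gamma_1(|e|)V_y(x,y)}.
\]
\end{ass}

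From now on we write
\[
X:=V_x(x),\qquad Y:=V_y(x,y),\qquad E:=\gamma_1(|e|).
\]
Let $c_0:=\max\{\beta_2+\beta_3+L,\,1+\lambda_1+\lambda_2\}$. Since $\gamma_2(|e|)\le LE$, the
chain rule and Assumptions \ref{a2}--\ref{a5} give
\begin{align}
\dot X&\le-\alpha_1X+E+\beta_1\sqrt{XY}, & X^+&=X,\quad E^+=0,\label{eq:X}\\
\dot Y&\le-\tfrac{\alpha_2}{\epsilon}Y+c_0(X+E+Y), & Y^+&\le c_0(X+E+Y).\label{eq:Y}
\end{align}

\section{Main results}\label{sec:main}

We begin with the estimate that the two rules share, and then apply it to each of them.
Throughout, $\sigma\in(0,1)$ is fixed.

\subsection{A common estimate}

In the next lemma, $S$ measures the slow variables and $\chi$ measures the progress towards the
next transmission.

\begin{lemma}\label{lem}
Let $0<a\le1\le c$, $\rho\ge0$ and $K>0$. Let $S\ge\rho$ and $\chi\in[0,1]$ be locally
Lipschitz functions of $q$, and put $W:=S+Y$. Suppose that, along a solution of \eqref{eq:sys},
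\begin{align}
\dot S&\le-aS+c(Y+\rho) &&\text{on flows}, & S^+&\le S &&\text{at jumps},\label{eq:L1}\\
\dot Y&\le-\tfrac{\alpha_2}{\epsilon}Y+cW &&\text{on flows}, & Y^+&\le cW
 &&\text{at jumps},\label{eq:L2}\\
\dot\chi&\le K &&\text{on flows}, & \chi&=1,\ \chi^+=0 &&\text{at jumps}.\label{eq:L3}
\end{align}
If
\begin{equation}\label{eq:eps}
\epsilon\le\epsilon_0:=\frac{a\alpha_2}{4c^2(1+2c+K)},
\end{equation}
then, on the whole domain of this solution,
\begin{equation}\label{eq:W}
W(t,j)\le 8c\exp(-at/4)\,W(0,0)+16c^2\rho/a.
\end{equation}
\end{lemma}

By \eqref{eq:Y}, condition \eqref{eq:L2} holds as soon as
\begin{equation}\label{eq:b}
X+E\le bS\quad\text{and}\quad c\ge c_0b\qquad\text{for some constant } b\ge1.
\end{equation}
So the lemma is applied by choosing $S$ and $\chi$. Note that $K$ restricts $\epsilon$ but is
absent from \eqref{eq:W}. For fixed $a$ and $c$, condition \eqref{eq:eps} allows a dwell time
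$1/K$ of order $\epsilon$. This agrees with the order obtained for linear systems in
\cite[Theorem~10]{Rejeb}.

\subsection{Semiglobal practical stabilization}

For $\rho>0$, the dead-zone rule is
\begin{equation}\label{eq:CD1}
C=\{q:E\le\max\{\sigma\alpha_1X,\rho\}\},\qquad
D=\{q:E=\max\{\sigma\alpha_1X,\rho\}\}.
\end{equation}
Lemma~\ref{lem} with $S=X+\rho$ and $\chi=\min\{1,E/\rho\}$ yields Theorem~1 of \cite{APD}.

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold for system \eqref{eq:sys}, \eqref{eq:CD1}. There is
$\kappa\in\mathcal K_\infty$ with the following property. For all $\Delta,\rho>0$ there are
$\beta\in\mathcal{KL}$ and $\epsilon^*>0$ such that, if $\epsilon\in(0,\epsilon^*)$, every
solution $\phi$ with $|\phi(0,0)|\le\Delta$ satisfies
\begin{equation}\label{eq:t1}
|\phi(t,j)|\le\beta(|\phi(0,0)|,t+j)+\kappa(\rho)\qquad\forall(t,j)\in\dom\phi,
\end{equation}
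and its consecutive jumps are at least $\rho/\xi(\Delta)$ apart. Here
$\xi:\R_{\ge0}\to\R_{>0}$ is continuous and increasing, and may depend on $\rho$ but not on
$\epsilon$. If the initial error is zero, the same lower bound holds for the time of the first
jump. All maximal solutions are complete, for every initial state and every $\epsilon>0$.
\end{thm}

\begin{rmk}
In \cite{APD} the lower bound is displayed for every $I^j$, including $j=0$. For $j=0$ it cannot
hold without a condition on the initial error, since a solution that starts in $D$ may jump at
once. The proof in \cite{APD} takes that error to be zero, and Theorem~\ref{t1} makes this
explicit. On the other hand, $\kappa$ is chosen here before $\Delta$ and $\rho$, so that the
residual term does tend to zero with $\rho$.
\end{rmk}

\begin{rmk}
In the arXiv version of \cite{APD}, $\xi(\Delta)$ is obtained from a sublevel set of
$V_x+\sqrt\epsilon\,V_y$, and $\epsilon^*$ is then chosen in terms of $\xi(\Delta)$. That set
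grows as $\epsilon$ decreases, so this step needs a bound on $y$ that is uniform in $\epsilon$.
Estimate \eqref{eq:W} provides one.
\end{rmk}

\subsection{Global asymptotic stabilization}

For $T^*>0$, the waiting-time rule is
\begin{equation}\label{eq:CD2}
\begin{aligned}
C&=\{q:E\le\sigma\alpha_1X\ \text{ or }\ \tau\in[0,T^*]\},\\
D&=\{q:E=\sigma\alpha_1X,\ \tau\ge T^*\}\cup\{q:E\ge\sigma\alpha_1X,\ \tau=T^*\}.
\end{aligned}
\end{equation}
The rule does not constrain the error while $\tau<T^*$, and \cite{APD} adds a bound on its
growth.

\begin{ass}\label{a6}
There are $M,N\ge0$ such that
$\langle\nabla|e|,-f_x\rangle\le M|e|+N(\sqrt{V_x}+\sqrt{V_y})$ for all $(x,y)$ and almost
all $e$.
\end{ass}

When $\gamma_1(s)=\bar\gamma_1s^2$, we set
\begin{equation}\label{eq:T}
\nu:=N\sqrt{\bar\gamma_1/\alpha_1},\qquad Q(v):=1+2Mv+\nu^2v^2,\qquad
\mathcal T:=\int_0^\infty\frac{dv}{Q(v)}.
\end{equation}
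This is the bound of \cite{APD}, which goes back to \cite{NTC}. Indeed, the substitution
$w=M+1/v$ gives $\mathcal T=\int_M^\infty(w^2+\nu^2-M^2)^{-1}dw$. For $M,N>0$ and
$r:=\sqrt{|\nu^2/M^2-1|}$, this equals
\[
\frac{\arctan r}{Mr}\ \text{ if } M<\nu,\qquad
\frac1M\ \text{ if } M=\nu,\qquad
\frac{\arctanh r}{Mr}\ \text{ if } M>\nu.
\]
The limiting cases are $\mathcal T=\pi/(2\nu)$ for $M=0<N$, and $\mathcal T=\infty$ for $N=0$.

Lemma~\ref{lem} with $\rho=0$, $\chi=\min\{1,\tau/T^*\}$ and $S=X+p(\tau)E$, for a suitable
weight $p$, yields Theorem~2 of \cite{APD}.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a6} hold for system \eqref{eq:sys}, \eqref{eq:CD2} with
$\gamma_1(s)=\bar\gamma_1s^2$ and $\gamma_2(s)=\bar\gamma_2s^2$, and let
$T^*\in(0,\mathcal T)$. There are $\beta\in\mathcal{KL}$ and $\bar\epsilon>0$ such that, if
$\epsilon\in(0,\bar\epsilon)$, every solution $\phi=(\phi_x,\phi_y,\phi_e,\phi_\tau)$ satisfies
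\begin{equation}\label{eq:t2}
|(\phi_x(t,j),\phi_y(t,j))|\le\beta(|\phi(0,0)|,t+j)\qquad\forall(t,j)\in\dom\phi.
\end{equation}
All maximal solutions are complete, for every $\epsilon>0$.
\end{thm}

\section{Conclusion}

Both stability theorems of \cite{APD} follow from one Lyapunov function, in which the jump of
the fast state is accounted for during the preceding flow. The triggering rule enters through
the choice of $S$ and $\chi$, and the admissible range of $\epsilon$ is given by
\eqref{eq:eps}. Assumption~\ref{a5} is used only through \eqref{eq:Y}. The theorems therefore
remain true if it is replaced by the weaker requirement that $V_y(x,h_y)$ be at most a constant
multiple of $V_x+V_y+\gamma_1(|e|)$.

\section*{Appendix}

For both rules, $C$ is closed and contains $D$ and all states with $e=0$. Solutions therefore
take all their values in $C$. We use the $\mathcal K_\infty$ functions
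\[
\overline\alpha:=\overline\alpha_x+\overline\alpha_y,\qquad
\omega(s):=\underline\alpha_x^{-1}(s)+\underline\alpha_y^{-1}(s)
+\gamma_1^{-1}((1+\alpha_1)s).
\]
Completeness is proved at the end, for both theorems together.

\textbf{Proof of Lemma~\ref{lem}.}
Let $H:=c(1+2c+K)\ge3c$ and define
\[
Z:=Y+c\chi W,\qquad V:=\max\Big\{S+\frac{a}{2H}Z,\ \frac{Z}{3c}\Big\}.
\]
From $Y\le Z\le cS+2cY$ we get $S\le V$, $Y\le3cV$ and $V\le2W$. Thus
\begin{equation}\label{eq:equiv}
\frac{W}{4c}\le V\le2W.
\end{equation}

At a jump, $Z^+=Y^+\le cW\le Z$ and $S^+\le S$. Hence $V^+\le V$.

On flows, \eqref{eq:L1}, \eqref{eq:L2} and $\rho\le S$ give
\begin{equation}\label{eq:growth}
\dot W\le2cW.
\end{equation}
Condition \eqref{eq:eps} reads $\alpha_2/\epsilon\ge4cH/a$, and so
\begin{equation}\label{eq:Z}
\dot Z=\dot Y+c\chi\dot W+c\dot\chi W\le H\Big(W-\frac{4c}{a}Y\Big).
\end{equation}
Where $V=S+\frac{a}{2H}Z$, we add \eqref{eq:L1} to $\frac a{2H}$ times \eqref{eq:Z} and use
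$c\ge a$:
\[
\dot V\le-aS-cY+\tfrac a2W+c\rho\le-\tfrac a2W+c\rho.
\]
Where $V=Z/(3c)$, we have $3cS\le Z\le cS+2cY$, so that $W\le2Y$. Then \eqref{eq:Z} gives
$\dot Z\le-HW$, and therefore $\dot V\le-W$. In both cases, by \eqref{eq:equiv},
\[
\dot V\le-\tfrac a4V+c\rho.
\]
It follows that $\exp(at/4)(V-4c\rho/a)$ increases neither on flows nor at jumps. Hence
$V(t,j)\le\exp(-at/4)V(0,0)+4c\rho/a$, and \eqref{eq:equiv} turns this into \eqref{eq:W}.
\hfill$\Box$

\textbf{Proof of Theorem~\ref{t1}.}
Take $S:=X+\rho$, $\chi:=\min\{1,E/\rho\}$ and
\[
a:=\min\{1,(1-\sigma)\alpha_1/2\},\qquad
c:=\max\{2,\ \beta_1^2/(4a),\ c_0(1+\alpha_1)\}.
\]
These constants do not depend on $\Delta$, $\rho$ or $\epsilon$. On $C$ we have
$E\le\sigma\alpha_1X+\rho$. This gives \eqref{eq:b} with $b=1+\alpha_1$, hence \eqref{eq:L2},
and also $|q|\le\omega(W)$. By \eqref{eq:X},
\[
\dot S\le-2aX+\rho+\beta_1\sqrt{XY}\le-aS+\frac{\beta_1^2}{4a}Y+(1+a)\rho,\qquad S^+=S,
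\]
so \eqref{eq:L1} holds. The jump part of \eqref{eq:L3} holds because $E\ge\rho$ on $D$ and
$E^+=0$.

It remains to bound $\dot\chi$. For $\Delta\ge0$, let
\[
B(\Delta):=8c(\overline\alpha(\Delta)+\rho)+16c^2\rho/a,\qquad
\Omega_\Delta:=\{q\in C:W\le B(\Delta)+1\}.
\]
The sets $\Omega_\Delta$ are nonempty and compact, grow with $\Delta$, and do not depend on
$\epsilon$. So $m(\Delta):=\max_{\Omega_\Delta}\gamma_1'(|e|)\,|f_x|$ is finite and
nondecreasing, and
\[
\xi(\Delta):=1+\Delta+\int_\Delta^{\Delta+1}m(s)\,ds\ \ge\ m(\Delta)
\]
is positive, continuous and increasing. While a solution flows in $\Omega_\Delta$, we have
$\dot E\le\xi(\Delta)$ and hence $\dot\chi\le K:=\xi(\Delta)/\rho$. Let $\epsilon^*$ be the
number $\epsilon_0$ in \eqref{eq:eps} for this $K$.

Let $\epsilon<\epsilon^*$ and $|\phi(0,0)|\le\Delta$. Suppose that $W\ge B(\Delta)+1$ somewhere
along $\phi$. Take the least $j$, and then the least $t\in I^j$, for which this happens. At all
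earlier hybrid times $\phi$ lies in $\Omega_\Delta$, so Lemma~\ref{lem} applies to $\phi$
truncated at $(t,j)$. It gives $W(t,j)\le B(\Delta)$, a contradiction. Thus $\phi$ stays in
$\Omega_\Delta$, and \eqref{eq:W} holds on $\dom\phi$.

Starting from $e=0$, the quantity $E$ must rise from $0$ to at least $\rho$ before a jump can
occur. This takes a time of at least $\rho/\xi(\Delta)=1/K$, which proves the claims on the
jump times. Now \eqref{eq:W}, \eqref{eq:time} and
$W(0,0)\le\overline\alpha(|\phi(0,0)|)+\rho$ give
\[
W(t,j)\le16c\exp(-\mu(t+j))\,\overline\alpha(|\phi(0,0)|)+24c^2\rho/a.
\]
Since $|q|\le\omega(W)$ and $\omega(s_1+s_2)\le\omega(2s_1)+\omega(2s_2)$, we obtain
\eqref{eq:t1} with
\[
\beta(s,t):=\omega\big(32c\exp(-\mu t)\,\overline\alpha(s)\big),\qquad
\kappa(s):=\omega(48c^2s/a).\tag*{$\Box$}
\]

\textbf{Proof of Theorem~\ref{t2}.}
Choose $T$ and $\theta\in(0,1)$ with $T^*<T<\theta\mathcal T$. By \eqref{eq:T}, the equation
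\[
\theta\int_0^{p(\tau)}\frac{dv}{Q(v)}=\max\{T-\tau,0\}
\]
defines a nonincreasing Lipschitz function $p:\R_{\ge0}\to\R_{\ge0}$. On $[0,T)$ it is positive
and satisfies $p'=-Q(p)/\theta$, and on $[T,\infty)$ it vanishes. Take
\[
S:=X+p(\tau)E,\qquad\chi:=\min\{1,\tau/T^*\},\qquad K:=1/T^*,\qquad\rho:=0.
\]
Condition \eqref{eq:L3} holds because $\tau\ge T^*$ on $D$. At jumps we also have
$S^+=X\le S$. On $C$, either $\tau\le T^*$ and $E\le S/p(T^*)$, or $E\le\sigma\alpha_1X$. Hence
$X+E\le bS$ with $b:=1+\max\{\alpha_1,1/p(T^*)\}$.

We turn to $\dot S$. By continuity, Assumption~\ref{a6} holds at every $e\ne0$. Multiplying it
by $2\bar\gamma_1|e|$ gives
\[
\dot E\le2ME+2\nu\sqrt{\alpha_1E}\,(\sqrt X+\sqrt Y),
\]
which is also true at $e=0$, where $\dot E=0$. We insert this bound and \eqref{eq:X} into
$\dot S=\dot X+p\dot E+p'E$. The terms that contain $Y$ add up to at most $b_1\sqrt{SY}$, with
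$b_1:=\beta_1+2p(0)\nu\sqrt{\alpha_1b}$. For $\tau<T$, the inequality
$2p\nu\sqrt{\alpha_1EX}\le\theta\alpha_1X+\nu^2p^2E/\theta$ yields
\begin{align*}
\dot S&\le-(1-\theta)\alpha_1X+\Big(1+2Mp+\frac{\nu^2p^2-Q(p)}{\theta}\Big)E+b_1\sqrt{SY}\\
&\le-(1-\theta)\alpha_1X-(\theta^{-1}-1)E+b_1\sqrt{SY}.
\end{align*}
For $\tau>T$ we have $S=X$ and $E\le\sigma\alpha_1X$, so that
$\dot S\le-(1-\sigma)\alpha_1S+b_1\sqrt{SY}$. The value $\tau=T$ occurs at most once in each
interval of flow and can be ignored. With
\[
a:=\tfrac12\min\big\{1,\ (1-\theta)\alpha_1,\ (\theta^{-1}-1)/p(0),\ (1-\sigma)\alpha_1\big\},
\]
we obtain in both cases
\[
\dot S\le-2aS+b_1\sqrt{SY}\le-aS+\frac{b_1^2}{4a}Y.
\]
Thus \eqref{eq:L1} and \eqref{eq:b} hold with $c:=\max\{c_0b,\,b_1^2/(4a)\}$, and
Lemma~\ref{lem} applies to every solution when $\epsilon<\bar\epsilon:=\epsilon_0$.

Consecutive jumps are at least $T^*=1/K$ apart, and $|(x,y)|\le\omega(W)$. Therefore
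\eqref{eq:W} and \eqref{eq:time} give \eqref{eq:t2} with
\[
\beta(s,t):=\omega\Big(16c\exp(-\mu t)\big(\overline\alpha(s)+p(0)\gamma_1(s)\big)\Big).
\tag*{$\Box$}
\]

\textbf{Proof of completeness in Theorems~\ref{t1} and~\ref{t2}.}
For both rules we verified \eqref{eq:L1} and \eqref{eq:b} for all solutions and all
$\epsilon>0$, so \eqref{eq:growth} always holds. Suppose that a maximal solution is not
complete. Then it has a last interval $I^j$, which is bounded. On this interval $W$ is bounded
by \eqref{eq:growth}. Hence $X$, $Y$ and $E$ are bounded, and so is the timer, if present. The
state and its derivative are thus bounded, and the solution has a limit $\bar q\in C$ at the
right end of $I^j$.

If $\bar q\in D$, the solution can be extended by a jump. If $\bar q\in C\setminus D$, then
$E<\max\{\sigma\alpha_1X,\rho\}$ at $\bar q$ for rule \eqref{eq:CD1}, while $\tau<T^*$ or
$E<\sigma\alpha_1X$ at $\bar q$ for rule \eqref{eq:CD2}. By Peano's theorem the flow equation
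has a local solution from $\bar q$, and these strict inequalities keep it in $C$ for a short
time. Either extension contradicts maximality. \hfill$\Box$

\end{document}
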